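# An Exact Criterion for Regularization by Iterative Thresholding with Concave Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** Iterative thresholding with a concave separable penalty is analyzed as a method for solving linear equations in $\ell^2$. The iteration starts from a finitely supported vector, and its step-sizes lie between a positive number and the critical constant. For every a priori parameter choice with thresholds tending to zero and stopping indices tending to infinity, we determine which solutions are recovered from exact data for all injective operators. For solutions with infinite support we also determine the admissible noise levels. If the iteration is not stopped, the recovered set is either $\ell^1$ or the set of finitely supported sequences. The second alternative holds for SCAD, MCP and the $\ell^p$ penalties with $0\le p<1$, although for $0<p<1$ global minimizers recover all of $\ell^p$. For $\ell^p$ penalties, divergence occurs for every compact injective operator in a suitable orthonormal basis, and on one polynomially ill-posed problem no choice of the regularization parameter $\alpha$ makes the unstopped iteration convergent. Recovery of $\ell^1$ is restored precisely when the iteration is stopped after $O(\alpha^{-1/(2-p)})$ steps.

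**Keywords** Iterative thresholding · non-convex regularization · ill-posed problems · quasi-global minimizers · early stopping

**Mathematics Subject Classification** 47A52 · 65J20 · 65K10

## 1 Introduction

This article determines when iterative thresholding approximates the solution $u^\dagger\in\ell^2$ of an ill-posed equation $Ku=f$ with an injective linear operator $K$. The iteration is the forward-backward method for

$$T(u):=\tfrac12\|Ku-f\|^2+\sum_k\phi(|u_k|),\tag{1}$$

where $\phi$ is concave. The main example is $\phi(x)=\alpha x^p$.

For $p=1$, Daubechies, Defrise and De Mol [1] proved that the iterates converge to the minimizer of (1). They also proved that the minimizers converge to $u^\dagger\in\ell^1$ when $\alpha\to0$ and the noise level satisfies $\delta^2/\alpha\to0$. For $0<p<1$ these two statements have been extended separately. Global minimizers converge to every $u^\dagger\in\ell^p$ under the same parameter choice [2–4]. Bredies, Lorenz and Reiterer [5] showed that, for compact $K$ and step-sizes approaching a critical constant, the iteration produces *quasi-global minimizers*, which satisfy strengthened necessary conditions for global optimality. They expressed the hope that it reaches global ones. Further algorithmic results for fixed $\alpha$ are in [6–8]. The regularization theory thus concerns global minimizers, while the algorithm delivers fixed points. This leaves open whether the computed vectors approximate $u^\dagger$.

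We answer this question in the operator-independent form in which the regularization theorems are stated. Consider penalties $\phi_j$ with thresholds $\tau_j\to0$, stopping indices $n_j\to\infty$ (the value $\infty$ is allowed) and noise levels $\delta_j$. Put $\nu_j:=\min\{n_j,1/\phi_j(1)\}$. Normalize $\|K\|\le1$, let the starting vector be finitely supported, and let the step-sizes be at most $1$ and bounded away from $0$. Theorem 4.1 states that a vector $u^\dagger$ with infinite support is recovered for every injective $K$ if and only if

$$\nu_j\delta_j^2\to0\qquad\text{and}\qquad\lim_{N\to\infty}\ \limsup_{j\to\infty}\ \nu_j\sum_{k>N}\min\{|u^\dagger_k|^2,\tau_j|u_k^\dagger|\}=0.\tag{2}$$

Finitely supported vectors are always recovered from exact data.

The criterion reveals a gap: a method either recovers all of $\ell^1$, or it recovers no vector with infinite support, however fast its entries decay. Without early stopping, the second case includes hard thresholding, SCAD [9], MCP [10] and every penalty admitted in [5]. For penalties $\alpha\psi$, it occurs exactly when $\psi$ has infinite slope at zero, which is the property that produces the jump exploited in [5]. For rescalings of a fixed thresholding rule, it occurs exactly when the rule is asymptotically unbiased for large inputs, which is a main motivation for non-convex penalties [9].

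Known guarantees for local solutions typically require restricted strong convexity [11, 12], or use a notion of critical point that includes a bound on suboptimality [13]. The closest negative result is due to Zhang, Wainwright and Jordan [14]. They construct finite design matrices for which local minimizers of separable penalties, and local descent methods, have a slow prediction rate under noise. That lower bound also applies to the $\ell^1$ penalty. Our results concern unbounded errors for one fixed operator and exact data, and they separate the penalties exactly.

Assembling a counterexample from finite blocks is a classical device; compare Seidman's example for least-squares projection [15]. Our sufficiency proof uses the convergence of the Landweber iteration [16] and, following Flemming and Gerth [17], the density of the range of $K^*$. The main new ingredient is Lemma 4.4. It shows how one undetected coefficient can force an arbitrarily long chain of false coefficients of comparable size.

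Section 2 fixes the setting, and Section 3 treats the scalar thresholding step. The criterion is proved in Section 4. Section 5 sharpens the negative part for $\ell^p$ penalties with regard to parameter choice, prescribed singular values and warm starts. Section 6 discusses the scope of the results.

## 2 Thresholding Methods

**Assumption 2.1 (General setup)** $H$ is a real Hilbert space, $K:\ell^2\to H$ is linear and injective with $\|K\|\le1$, and $\|f-Ku^\dagger\|\le\delta$. A number $\kappa\ge1$, step-sizes $s_n\in[1/\kappa,1]$ and a finitely supported vector $u^0$ are fixed throughout.

For $\|K\|=1$ the critical constant of [5] equals $1$, and the step-sizes $s_n=(n+1)/(n+2)$ proposed there are admissible. We write $\|\cdot\|$ for Hilbert space norms, $u_I$ for the restriction of $u$ to an index set $I$, and $c_{00}$ for the finitely supported sequences.

**Definition 2.1 (Penalties and thresholds)** A *penalty* is a concave function $\phi:[0,\infty[\,\to[0,\infty[$ with $\phi(0)=0$ and $\phi\not\equiv0$. Its right derivative on $]0,\infty[$ is denoted by $\phi'$. Its *threshold* is

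$$\tau=\tau(\phi):=\inf_{x>0}\Big(\frac x2+\frac{\phi(x)}x\Big).$$

A penalty may jump at $0$, so hard thresholding is included. The iteration is

$$v^n:=u^n-s_nK^*(Ku^n-f),\qquad u_k^{n+1}\in\operatorname*{argmin}_{y\in\mathbb R}\ \tfrac12(y-v_k^n)^2+s_n\phi(|y|).\tag{3}$$

Unless stated otherwise, our results hold for every selection of minimizers. Comparing $u^{n+1}_k$ with the competitor $u_k^n$ gives the standard descent estimate (cf. [5, Proposition 2.1])

$$T(u^{n+1})\le T(u^n)-\tfrac12\big(s_n^{-1}-\|K\|^2\big)\|u^{n+1}-u^n\|^2.\tag{4}$$

**Definition 2.2 (Methods and recovery)** A *thresholding method* is a sequence of penalties $\phi_j$ and indices $n_j\in\mathbb N\cup\{\infty\}$ with $\tau_j:=\tau(\phi_j)\to0$ and $n_j\to\infty$. We set

$$\nu_j:=\min\{n_j,1/\phi_j(1)\}.$$

Given data $f_j$, run (3) with $\phi_j$ and $f_j$. Let $\mathrm{err}_j:=\|u^{n_j}-u^\dagger\|$ if $n_j<\infty$, and $\mathrm{err}_j:=\limsup_n\|u^n-u^\dagger\|$ otherwise.

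The method *recovers* $u^\dagger$ at the noise levels $(\delta_j)$ if $\mathrm{err}_j\to0$ for every $K$ as in Assumption 2.1 and all data with $\|f_j-Ku^\dagger\|\le\delta_j$. Its *recovery class* $\mathcal R$ is the set of vectors recovered from exact data.

Our lower bounds will hold for all large $n$, so $\limsup_n$ could be replaced by $\liminf_n$. Convergence of (3) for fixed $j$ is never assumed.

## 3 The Scalar Thresholding Step

A penalty is non-decreasing, subadditive and lower semicontinuous. The functions $\phi'(x)$ and $\phi(x)/x$ are non-increasing, and $\phi'(x)\le\phi(x)/x$. In particular $\tau\ge\min\{\phi(1),1/2\}>0$.

**Lemma 3.1 (Bounds in terms of the threshold)** *We have $\phi(x)\le\tau x$ for $x\ge2\tau$. Moreover, let $0<s\le1$, let $y$ minimize $\frac12(y-v)^2+s\phi(|y|)$, and put $d:=v-y$. Then:*

*(a) $y$ lies between $0$ and $v$, and $d=s\operatorname{sgn}(y)\phi'(|y|)$ if $y\ne0$;*

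*(b) $|d|\le\tau$;*

*(c) $|v|<s\tau$ implies $y=0$;*

*(d) $|y-w|\le|v-w|+\min\{|w|,\tau\}$ for all $w\in\mathbb R$.*

*Proof* For $x>2\tau$, the infimum defining $\tau$ may be restricted to $t\le x$. There $t/2+\phi(t)/t\ge\phi(x)/x$, so $\phi(x)\le\tau x$. Continuity covers $x=2\tau$.

By symmetry let $v\ge0$. Monotonicity of $\phi$ gives $0\le y\le v$. If $y>0$, the one-sided optimality conditions give $s\phi'_-(y)\le d\le s\phi'(y)$, where $\phi'_-$ is the left derivative. Concavity forces equality, which proves (a).

Comparing $y$ with $y+x$ for $x>0$ and using subadditivity gives $dx\le x^2/2+\phi(x)$, hence (b). If $y>0$, comparison with $0$ gives $v\ge y/2+s\phi(y)/y\ge s\tau$, hence (c). Finally, $|y-w|\le\max\{|v-w|,|w|\}$ by (a), and $|y-w|\le|v-w|+\tau$ by (b). □

Consequently, every thresholding method satisfies $\phi_j(1)\le\tau_j$ for large $j$, and $\nu_j\to\infty$. We abbreviate

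$$\omega_\tau(u):=\sum_k\min\{|u_k|^2,\tau|u_k|\}.$$

By dominated convergence, $\omega_\tau(u)\to0$ as $\tau\to0$ for each $u\in\ell^2$.

## 4 The Recovery Criterion

### 4.1 Sufficient Conditions

Write $e^n:=u^n-u^\dagger$. We show that the iterates enter a small ball around $u^\dagger$, and then estimate how long they stay there. This subsection is valid for every $u^0\in\ell^2$.

**Lemma 4.1 (Initial phase)** *We have*

$$\|e^{n+1}\|\le\|e^n\|+\delta+\omega_\tau(u^\dagger)^{1/2}.$$

*For every $r>0$ there is an $n_*$, independent of $\phi$ and $f$, such that $\|e^{n_*}\|\le r$ whenever $\tau$ and $\delta$ are sufficiently small.*

*Proof* Let $\tilde u^{n+1}=\tilde u^n-s_nK^*K(\tilde u^n-u^\dagger)$. Lemma 3.1(d) gives

$$\|u^{n+1}-\tilde u^{n+1}\|\le\|u^n-\tilde u^n\|+\delta+\omega_\tau(\tilde u^{n+1})^{1/2}.$$

The choice $\tilde u^0=u^\dagger$ proves the first claim. For $\tilde u^0=u^0$, injectivity and the spectral theorem give $\tilde u^n\to u^\dagger$. Choose $n_*$ with $\|\tilde u^{n_*}-u^\dagger\|\le r/2$ and sum the inequality over $n<n_*$. □

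**Lemma 4.2 (Control of finitely many coefficients)** *For finite $I$ and $\varepsilon>0$ there is a constant $C$ with $\|e_I\|_1\le\varepsilon\|e\|+C\|Ke\|$ for all $e\in\ell^2$.*

*Proof* The range of $K^*$ is dense. For $k\in I$, approximate the $k$-th unit vector by some $K^*w_k$ up to $\varepsilon/\#I$, and take $C=\sum_{k\in I}\|w_k\|$. □

**Lemma 4.3 (Error recursion)** *Let $d:=v^n-u^{n+1}$. For every finite $I$,*

$$\begin{aligned}\|e^n\|^2-\|e^{n+1}\|^2\ge{}&\frac{\|Ke^{n+1}\|^2}{6\kappa}-2\delta^2-2\omega_\tau(u^\dagger_{I^c})\\&-2\sum_{k\in I}|d_k||e^{n+1}_k|+2\sum_{k\notin I}d_ku_k^{n+1}.\end{aligned}\tag{5}$$

*Proof* Put $z:=f-Ku^\dagger$ and $w:=e^n-s_nK^*(Ke^n-z)=e^{n+1}+d$. Since $s_n\|K\|^2\le1$,

$$\|w\|^2\le\|e^n\|^2-2s_n\langle Ke^n-z,Ke^n\rangle+s_n\|Ke^n-z\|^2\le\|e^n\|^2-s_n\|Ke^n\|^2+\delta^2.$$

Also $\|Kw\|\le\|Ke^n\|+\delta$, so $\|Ke^{n+1}\|^2\le3(\|Ke^n\|^2+\delta^2+\|d\|^2)$. Expanding $\|e^{n+1}+d\|^2$ now yields

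$$\|e^n\|^2-\|e^{n+1}\|^2\ge\frac{\|Ke^{n+1}\|^2}{6\kappa}-2\delta^2+\sum_k\big(2d_ke_k^{n+1}+\tfrac12d_k^2\big).$$

For $k\notin I$, insert $e_k^{n+1}=u_k^{n+1}-u_k^\dagger$. Since $|d_k|\le\tau$, we have $\frac12d_k^2-2d_ku_k^\dagger\ge-2\min\{|u_k^\dagger|^2,\tau|u_k^\dagger|\}$, and (5) follows. □

**Proposition 4.1 (Solutions with finite support)** *Every thresholding method recovers every $u^\dagger\in c_{00}$ if $\delta_j^2\le\eta_j\phi_j'(1)$ with $\eta_j\to0$. In particular, $c_{00}\subset\mathcal R$.*

*Proof* Let $I:=\operatorname{supp}u^\dagger$, choose $0<c\le1$ with $|u_k^\dagger|\ge2c$ on $I$, and fix $0<r\le c/2$. Put $\beta:=\phi_j'(c)$. For large $j$ we have $\phi_j'(1)\le\beta\le\tau_j$.

Let $j$ be large and $\|e^n\|\le r$. By Lemma 4.1, $\|e^{n+1}\|\le c$. Lemma 3.1(a) then gives $|d_k|\le s_n\beta$ on $I$, and $d_ku_k^{n+1}\ge s_n\beta|e_k^{n+1}|$ off $I$. The second line of (5) is therefore at least $2s_n\beta(\|e^{n+1}\|-2\|e_I^{n+1}\|_1)$. Applying Lemma 4.2 with $\varepsilon=1/4$ and minimizing over $\|Ke^{n+1}\|$, we get

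$$\|e^n\|^2-\|e^{n+1}\|^2\ge\beta\big(\kappa^{-1}\|e^{n+1}\|-24\kappa C^2\beta-2\eta_j\big).$$

For large $j$, the assumption $\|e^{n+1}\|>r$ would give $\|e^{n+1}\|\le\|e^n\|\le r$. So the ball of radius $r$ is invariant. By Lemma 4.1 it is reached at a step independent of $j$. □

**Proposition 4.2 (Solutions with infinite support)** *If $u^\dagger\in\ell^2\setminus c_{00}$ satisfies (2), then it is recovered at the noise levels $(\delta_j)$.*

*Proof* Every tail of $u^\dagger$ has a non-zero entry, so (2) implies $\nu_j\tau_j\le\Lambda$ for some $\Lambda\ge1$. Put $c:=1/(2\Lambda)$, fix $0<r\le c/4$, and let $\varepsilon:=r^2/(18\kappa\Lambda)$. Choose a finite $I$ with $\|u^\dagger_{I^c}\|\le\varepsilon$ and $\nu_j\omega_{\tau_j}(u^\dagger_{I^c})\le\varepsilon$ for large $j$. We take $j$ large and omit it from the notation.

Suppose $\|e^n\|\le r$. Then $\|e^{n+1}\|\le2r$ by Lemma 4.1, so $|u_k^{n+1}|\le c$ off $I$. With $\beta:=\phi'(c)/\kappa\le\tau$, Lemma 3.1(a) gives

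$$\sum_{k\notin I}d_ku_k^{n+1}\ge\beta\|u^{n+1}_{I^c}\|\ge\beta\|e^{n+1}\|-\tau\|e_I^{n+1}\|_1-\tau\varepsilon.$$

Insert this into (5), together with $|d_k|\le\tau$ and $\|e_I^{n+1}\|_1\le\varepsilon+C\|Ke^{n+1}\|$. Minimizing over $\|Ke^{n+1}\|$ yields

$$\begin{aligned}\|e^{n+1}\|^2&\le\|e^n\|^2-2\beta\|e^{n+1}\|+6\tau\varepsilon+24\kappa C^2\tau^2+2\delta^2+2\omega_\tau(u^\dagger_{I^c})\\&\le\|e^n\|^2-2\beta\|e^{n+1}\|+\frac{r^2}{2\kappa\nu}.\end{aligned}\tag{6}$$

The last step holds because $\nu$ times the four error terms is at most $8\Lambda\varepsilon+o(1)$.

By Lemma 4.1, $\|e^{n_*}\|\le r/2$ for a fixed $n_*$. If $\nu=n_j$, summing (6) shows inductively that $\|e^n\|\le r$ for $n_*\le n\le n_j$.

Otherwise $\nu=1/\phi(1)$, so $c\tau\le\phi(1)/2$. From $\phi(1)\le\phi(c)+\phi'(c)\le c\tau+\phi'(c)$ we get $2\beta\ge1/(\kappa\nu)$. Then (6) excludes $\|e^{n+1}\|>r$, and $\|e^n\|\le r$ for all $n\ge n_*$. In both cases $\mathrm{err}_j\le r$. □

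### 4.2 Two Finite-dimensional Obstructions

A finite index set is a *block with form $Q$* if $K^*K$ leaves the corresponding coordinate subspace invariant and $\|Ku\|^2=Q(u)$ on that subspace. We write $\|Q\|$ for the largest eigenvalue. For exact data, the coordinates of a block evolve independently of all others. They follow (3) for the functional $\frac12Q(u-u^\dagger)+\sum\phi(|u_k|)$, and (4) holds for it with $\|Q\|$ in place of $\|K\|^2$.

In this subsection the data are exact, $u^0$ vanishes on the block, and $g:=K^*K(u-u^\dagger)$. By Lemma 3.1(c), a coordinate with $u_k=0$ and $|g_k|<\tau$ is still zero after the next step.

The first block behaves like a chain of springs. A true coefficient is too weakly observed to be activated, and its residual pulls on the first link. An inactive link can resist a force of order $\tau$, whereas a displaced link resists almost none. The whole chain is therefore dragged along.

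Put $\gamma:=64(\kappa+3)$. Take indices $k_0,\dots,k_m$ with $m\ge2$ and $B:=|u^\dagger_{k_0}|>0$. Write $x_i:=u_{k_i}$ for $1\le i\le m$. For positive weights $\varepsilon,a,M_i$ define the positive definite form

$$Q(u):=\varepsilon u_{k_0}^2+a\big(\operatorname{sgn}(u^\dagger_{k_0})u_{k_0}+\gamma x_1\big)^2+\sum_{i=1}^{m-1}M_i(x_i-x_{i+1})^2.\tag{7}$$

**Lemma 4.4 (A chain of false coefficients)** *Suppose that, for some $b>0$,*

$$\varepsilon\le a,\qquad\|Q\|\le\tfrac12,\qquad4aB\le\tau\le8aB,\tag{8}$$

$$\tau\sum_iM_i^{-1}\le B/\gamma^2,\qquad3b\max_iM_i\le\tau,\qquad m\phi(b)\le\tau b,\tag{9}$$

*and $|u^\dagger_{k_i}|\le b/4$ for $1\le i\le m$. Then*

$$\|u^n-u^\dagger\|\ge\frac{B\sqrt m}{4\gamma}\qquad\text{for all } n\ge1+\frac{\kappa^2mB}{\tau}.$$

*Proof* Put $\rho:=B/\gamma$ and $y_i:=x_i-u^\dagger_{k_i}$. By (9), $b\le\rho/(3\gamma)$. When $u_{k_0}=0$, the block functional equals, up to a constant,

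$$W:=\frac{a\gamma^2}2(y_1-\rho)^2+\frac12\sum_iM_i(y_i-y_{i+1})^2+\sum_i\phi(|x_i|).$$

*Step 1: The true coefficient is never activated.* We have $\sum_iM_ib^2\le\frac19\tau^2\sum_iM_i^{-1}\le aB^2/\gamma^2$. So initially

$$W\le\tfrac12a\gamma^2(\rho+b/4)^2+\tfrac18\sum_iM_ib^2\le aB^2.$$

Whenever $u_{k_0}=0$ and $W\le aB^2$,

$$|g_{k_0}|\le a\gamma|y_1-\rho|+\varepsilon B\le(\sqrt2+1)aB<\tau.$$

By induction and (4), $u_{k_0}^n=0$ for all $n$. Moreover, each step decreases $W$ by at least $\frac14\|\Delta\|^2$, where $\Delta$ is the increment on the block.

*Step 2: An almost stationary iterate.* Since $0\le W\le\tau B/4$, some $n_0\le1+\kappa^2mB/\tau$ has the property that the increment leading to $u^{n_0}$ satisfies $\|\Delta\|\le\tau/(\kappa\sqrt m)$. In Steps 2–4, all quantities are evaluated at $u^{n_0}$.

Let $s$ be the step-size just used, let $\xi:=(v^{n_0-1}-u^{n_0})/s$, and let $G$ be the matrix of $Q$. On the block, $g+\xi=(G-s^{-1})\Delta$. Hence

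$$\sum_{i=1}^m|g_{k_i}+\xi_{k_i}|\le\tau.\tag{10}$$

By Lemma 3.1, $|\xi_{k_i}|\le\kappa\tau$ always, and $|\xi_{k_i}|\le\phi(b)/b\le\tau/m$ if $|x_i|>b$.

*Step 3: All forces are of order $\tau$.* Define

$$F_0:=a\gamma^2(\rho-y_1),\qquad F_i:=M_i(y_i-y_{i+1})\quad(0<i<m),\qquad F_m:=0.$$

Then $g_{k_i}=F_i-F_{i-1}$. We claim that $|F_i|\le(\kappa+3)\tau=\gamma\tau/64$ for all $i$.

Suppose $F_i\ge\tau$, and let $l>i$ be the first index with $F_l<\tau$. For $i<t<l$ we have $y_t-y_{t+1}\ge\tau/M_t\ge3b$, hence $x_t-x_{t+1}>2b$. So at most one of $x_{i+1},\dots,x_l$ lies in $[-b,b]$. Using (10),

$$F_i=F_l-\sum_{t=i+1}^lg_{k_t}\le2\tau+\sum_{t=i+1}^l|\xi_{k_t}|\le(\kappa+3)\tau.$$

The case $F_i\le-\tau$ is the same with all signs reversed.

*Step 4: The energy is small.* Step 3, (8) and (9) give $|y_1-\rho|\le\rho/8$ and $|y_i-y_1|\le\rho/64$. In particular $|x_i|\le2\rho$. The three terms of $W$ are thus bounded by

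$$\frac{aB^2}{128},\qquad\frac12\sum_i\frac{F_i^2}{M_i}\le\frac{aB^2}{1024},\qquad m\phi(2\rho)\le2\rho\,\frac{m\phi(b)}b\le2\rho\tau\le\frac{aB^2}{16},$$

where the last inequality uses $\gamma\ge256$. Hence $W\le aB^2/8$ at step $n_0$, and by Step 1 at all later steps.

*Step 5: Small energy forces a large error.* If $W\le aB^2/8$, then $y_1\ge\rho/2$. By the Cauchy–Schwarz inequality,

$$|y_i-y_1|^2\le\frac{aB^2}4\sum_tM_t^{-1}\le\frac{\tau B}{16}\sum_tM_t^{-1}\le\frac{\rho^2}{16}.$$

So $y_i\ge\rho/4$ for all $1\le i\le m$, which proves the lemma. □

The second block transfers many undetected coefficients to a single false one. Let $J$ be finite with $\Omega:=\omega_\tau(u^\dagger_J)>0$, and let $l\notin J$. For $k\in J$ put $h_k:=\operatorname{sgn}(u_k^\dagger)\min\{|u_k^\dagger|,\tau\}$. Then $\langle h,u_J^\dagger\rangle=\Omega$ and $\|h\|^2\le\Omega$. For positive $E,\rho,\varepsilon$ define

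$$Q(u):=E\Big(\frac{\langle h,u_J\rangle}\Omega+\frac{u_l}\rho\Big)^2+\varepsilon\|u_J\|^2.\tag{11}$$

This form is positive definite, and $\|Q\|\le E/\Omega+E/\rho^2+\varepsilon$.

**Lemma 4.5 (One false coefficient)** *Suppose that*

$$4\kappa\tau\rho\le E\le\tfrac14\min\{\Omega,\rho^2\},\qquad\varepsilon\le\tfrac12\min\{1,\tau/\|u^\dagger\|\},\qquad|u_l^\dagger|\le\rho/2.$$

*Then $\|u^n-u^\dagger\|\ge\rho/2$ for all $n\ge4\kappa\rho^2/E$.*

*Proof* Put $y:=u_l-u_l^\dagger$. When $u_J=0$, the block functional equals, up to a constant,

$$W:=\tfrac E2(y/\rho-1)^2+\phi(|u_l|).\tag{12}$$

As long as $W$ does not exceed its initial value, $|y/\rho-1|\le3/2$. Then $|g_k|\le\frac38\tau+\frac12\tau<\tau$ for $k\in J$. By induction and (4), $u_J^n=0$ for all $n$.

The gradient step maps $y$ to $y+s_n(E/\rho)(1-y/\rho)$, which is increasing in $y$. Lemma 3.1(b) therefore gives

$$y^{n+1}\ge\min\{y^n,\rho/2\}+\frac E{2\kappa\rho}-\tau\ge\min\{y^n,\rho/2\}+\frac E{4\kappa\rho}.$$

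Since $y^0\ge-\rho/2$, the claim follows. □

### 4.3 Characterization of the Recovered Solutions

**Theorem 4.1 (Exact recovery criterion)** *Under Assumption 2.1, consider a thresholding method, noise levels $\delta_j\ge0$ and a vector $u^\dagger\in\ell^2$ with infinite support.*

*(a) The method recovers $u^\dagger$ at the noise levels $(\delta_j)$ if and only if (2) holds.*

*(b) If $\limsup_j\nu_j\omega_{\tau_j}(u^\dagger)=\infty$, there is a compact injective $K$ with $\|K\|=1$ for which $\limsup_j\mathrm{err}_j=\infty$ with exact data.*

*Proof* Sufficiency in (a) is Proposition 4.2. For the remaining claims we choose, for $i=1,2,\dots$, disjoint blocks with positive definite forms $Q_i$ of norm at most $1$, together with increasing indices $j_i$. The blocks avoid the index $1$ and the support of $u^0$.

Let $G$ be the direct sum of the block matrices and of the entries $1/k$ at all unused indices $k$. Then $K:=G^{1/2}$ is injective with norm $1$, and it is compact if $\|Q_i\|\to0$. Below, $j$ stands for $j_i$.

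*Case 1: $(\nu_j\tau_j)$ is unbounded.* Along a subsequence, $n_j\tau_j\to\infty$ and $\phi_j(1)/\tau_j\to0$. At stage $i$, choose an unused $k_0$ with $B=|u_{k_0}^\dagger|>0$, and then $m\ge2$ with $B\sqrt m\ge i$. In (7) take

$$b:=\frac B{3m\gamma^2},\qquad\varepsilon=a:=\frac{\tau_j}{4B},\qquad M_1=\dots=M_{m-1}:=\frac{\tau_j}{3b}.$$

Then $Q_i$ is $\tau_j$ times a form independent of $j$, and $\phi_j(b)\le\max\{1,b\}\phi_j(1)$. For $j$ far enough along the subsequence, (8) and (9) hold, $\|Q_i\|\le1/(2i)$, and $n_j\ge1+\kappa^2mB/\tau_j$. Choose unused $k_1,\dots,k_m$ at which $|u_k^\dagger|\le b/4$. Lemma 4.4 gives $\mathrm{err}_{j_i}\ge i/(4\gamma)$. So recovery fails, and the conclusion of (b) holds.

From now on assume $\nu_j\tau_j\le\Lambda$. For $Z>0$ put

$$\rho(Z):=\min\Big\{\frac Z{4\kappa\Lambda},\sqrt{\frac Z{4\kappa}}\Big\},\qquad E:=\frac Z{\nu_j}.$$

With $\rho=\rho(Z)$ we have $4\kappa\tau_j\rho\le E$ and $4\kappa\rho^2/E\le\nu_j\le n_j$. Also $E/\rho^2\to0$ as $j\to\infty$.

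*Case 2: The second condition in (2) fails.* There is a $Z>0$ such that the upper limit in (2) exceeds $4Z$ for every $N$. At stage $i$ we can thus choose an arbitrarily large $j$ and a finite set $J$ of unused indices with $\nu_j\Omega\ge4Z$, that is, $E\le\Omega/4$. Take the block (11) with $\varepsilon$ small and $l$ large. Lemma 4.5 gives $\mathrm{err}_{j_i}\ge\rho(Z)/2$, so recovery fails.

Under the hypothesis of (b), the upper limit in (2) is infinite for every $N$, since the first $N$ entries contribute at most $\Lambda\sum_{k\le N}|u_k^\dagger|$. At stage $i$ we can then take $Z=i$ and arrange that $E/\Omega$, $E/\rho^2$ and $\varepsilon$ are at most $1/(4i)$. Now $K$ is compact and $\mathrm{err}_{j_i}\ge\rho(i)/2\to\infty$. This completes (b).

*Case 3: $\nu_j\delta_j^2\ge Z>0$ for infinitely many $j$.* At stage $i$ take such a $j$ with $E\le\rho^2/4$, and an unused $l$ with $|u_l^\dagger|\le\rho/2$. Use the one-dimensional block $Q_i(u)=Eu_l^2/\rho^2$. Let $f_j$ be $Ku^\dagger$ with $\sqrt E\le\delta_j$ added to its $l$-th entry. The functional of this coordinate is (12). The last paragraph of the proof of Lemma 4.5 gives $\mathrm{err}_{j_i}\ge\rho/2$. □

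**Corollary 4.1 (The gap between $c_{00}$ and $\ell^1$)** *Let $\Lambda^*:=\limsup_j\nu_j\tau_j$.*

*(a) If $\Lambda^*=\infty$, then $\mathcal R=c_{00}$.*

*(b) If $\Lambda^*<\infty$, then $\mathcal R\supset\ell^1$, with equality if $\Lambda^*>0$.*

*(c) For $1\le q\le2$, we have $\mathcal R\supset\ell^q$ if and only if $(\nu_j\tau_j^{2-q})$ is bounded. In particular, $\mathcal R\ne\ell^2$.*

*If $n_j=\infty$ for all $j$, then*

$$\mathcal R=\begin{cases}\ell^1&\text{if }\tau_j=O(\phi_j(1)),\\c_{00}&\text{otherwise,}\end{cases}$$

*and for each $u^\dagger\in\ell^2\setminus\mathcal R$ the errors are unbounded for some compact injective operator.*

*Proof* As $\tau\downarrow0$, the quotient $\omega_\tau(u)/\tau$ increases to $\|u\|_1\in[0,\infty]$. Together with Proposition 4.1 and Theorem 4.1, this gives (a) and (b). It also gives the final statement, because $n_j\equiv\infty$ implies $\Lambda^*\ge1$.

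Sufficiency in (c) follows from $\omega_\tau(u)\le\tau^{2-q}\|u\|_q^q$. Conversely, suppose $(\nu_j\tau_j^{2-q})$ is unbounded. Choose $j=j_i$ with $\nu_j\tau_j^{2-q}\ge2^i$ and $\tau_j^q\le2^{-i}$. Let $u^\dagger$ consist of consecutive groups, the $i$-th having $\lceil2^{-i}\tau_j^{-q}\rceil$ entries equal to $\tau_j$. Then $u^\dagger\in\ell^q$. The $i$-th group contributes at least $1$ to $\nu_j\omega_{\tau_j}(u^\dagger)$, so (2) fails. □

**Example 4.1** Let $\psi$ be a penalty and $n_j\equiv\infty$.

(a) Let $\phi_j=\alpha_j\psi$ with $\alpha_j\to0$. Then

$$\frac{\tau_j}{\alpha_j}=\inf_{x>0}\Big(\frac x{2\alpha_j}+\frac{\psi(x)}x\Big)\longrightarrow\lim_{x\downarrow0}\frac{\psi(x)}x.$$

So $\mathcal R=\ell^1$ if $\psi$ has finite slope at $0$, as $x$ and $\log(1+x)$ do, and $\mathcal R=c_{00}$ otherwise. Every function satisfying [5, Assumption 3.1] is of the second kind. Its slope at $0$ is infinite by assumption, and it is concave because a convex derivative with sublinear growth is non-increasing.

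(b) Let $\phi_j=\lambda_j^2\psi(\cdot/\lambda_j)$ with $\lambda_j\to0$, which rescales one fixed thresholding rule. Then $\tau_j=\lambda_j\tau(\psi)$ and $\phi_j(1)/\lambda_j\to\lim_{x\to\infty}\psi'(x)$. By Lemma 3.1(a), this limit is the bias of the rule at large inputs for unit step-size. So $\mathcal R=c_{00}$ exactly for the asymptotically unbiased rules. These include hard thresholding, and SCAD and MCP with fixed shape parameter.

## 5 Consequences for $\ell^p$ Penalties

Let $\phi(x)=\alpha x^p$ for $x>0$, with $0\le p<1$, and write $T_\alpha$ for (1). The threshold is

$$\tau=\frac{2-p}{2-2p}\big(2\alpha(1-p)\big)^{1/(2-p)},$$

as in [5, Lemma 5.1]. Thus $\alpha=c_p\tau^{2-p}$ with a constant $c_p>0$, and

$$\frac{\phi(b)}{\tau b}=c_p\Big(\frac\tau b\Big)^{1-p}.\tag{13}$$

Since $\tau/\alpha\to\infty$ as $\alpha\to0$, Theorem 4.1 and Corollary 4.1 give the following.

**Corollary 5.1 (The sharp stopping scale)** *Let $\alpha_j\to0$ and $n_j\to\infty$. If $n_j=O(\alpha_j^{-1/(2-p)})$, then $\mathcal R\supset\ell^1$, and a vector in $\ell^1\setminus c_{00}$ is recovered from noisy data if and only if $n_j\delta_j^2\to0$. Otherwise $\mathcal R=c_{00}$.*

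For the rest of this section the data are exact and $u^0=0$. We write $u_\alpha^n$ for the iterates. The operator in Theorem 4.1 depends on the sequence of parameters. The next result removes this dependence.

**Theorem 5.1 (Failure of every parameter choice)** *Let $\theta:=(1-p)/10$. There are a vector $u^\dagger\in\bigcap_{q>0}\ell^q$ and a compact injective $K$ with $\|K\|=1$ that have the following properties.*

*(a) $K^*K$ is tridiagonal, and the singular values satisfy $\sigma_k\ge ck^{-1/(4\theta)}$ for some $c>0$.*

*(b) $\liminf_n\|u_\alpha^n-u^\dagger\|\ge\tau^{-\theta}/(4\gamma)$ for all sufficiently small $\alpha$.*

*(c) $\inf_{\alpha>0}\liminf_n\|u_\alpha^n-u^\dagger\|>0$.*

*Proof* Let $K^*K$ have the entry $1$ at the first index, followed by consecutive blocks (7) numbered by $i\ge i_0$. In block $i$ take

$$B=2^{-\theta i},\quad m=\lceil2^{4\theta i}\rceil,\quad\varepsilon=a=\frac{2^{-i}}{4B},\quad b=\frac B{6\gamma^2m},\quad M_1=\dots=M_{m-1}=\frac{2^{-i}}{3b}.$$

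Let $u^\dagger$ equal $B$ at the first index of each block and vanish elsewhere. Its non-zero entries decay geometrically. All weights are $O(2^{-(1-5\theta)i})$, so $K$ is compact, and the blocks have norm at most $1/2$ if $i_0$ is large.

Let $2^{-i}\le\tau\le2^{1-i}$. Then block $i$ satisfies (8) and the first two conditions of (9). By (13) and $(1-5\theta)(1-p)\ge5\theta$,

$$\frac{m\phi(b)}{\tau b}=O\big(2^{4\theta i-(1-5\theta)(1-p)i}\big)=O(2^{-\theta i}).$$

So the third condition holds too if $i_0$ is large. Lemma 4.4 bounds the error below by $2^{\theta i}/(4\gamma)\ge\tau^{-\theta}/(4\gamma)$, which is (b).

If $\tau\ge2^{-i_0}$, Step 1 of that lemma still applies to block $i_0$: initially $W=aB^2/2$, and $\tau\ge4aB$. The true coefficient of this block is never activated, which gives (c).

Finally, write (7) as $\|D^{1/2}Pu\|^2$, where $D$ is the diagonal matrix of the weights and the rows of $P$ are the $m+1$ linear forms. The entries of $P^{-1}$ have modulus at most $1$, and all weights are at least $a$. Hence the eigenvalues of block $i$ are at least $a/(m+1)^2\ge c'4^{-i}$. So $K$ has at least $2^{4\theta i}$ singular values of size at least $\sqrt{c'}\,2^{-i}$, which proves (a). □

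**Remark 5.1** Let $0<p<1$. In this example the global minimizers converge to $u^\dagger$ as $\alpha\to0$ [2, 3]. Since $T_\alpha(u)\ge\alpha\|u\|^p$ and $\min T_\alpha\le\alpha\|u^\dagger\|_p^p$, we also have

$$\liminf_n\frac{T_\alpha(u_\alpha^n)}{\min T_\alpha}\longrightarrow\infty\qquad(\alpha\to0).$$

The quasi-global minimizers obtained from $u^0=0$ by [5, Theorem 4.2] therefore diverge in norm and miss the optimal value by an unbounded factor.

No condition on the singular values of a compact operator can exclude divergence.

**Theorem 5.2 (Every compact injective operator has a bad basis)** *Let $A$ be a compact injective operator on an infinite-dimensional real Hilbert space, with values in $H$ and $\|A\|\le1$. For every $u^\dagger\in\ell^2\setminus c_{00}$ there is an orthonormal basis $(\psi_k)$ such that, for $Ku:=A\sum_ku_k\psi_k$,*

$$\limsup_{\alpha\to0}\ \liminf_{n\to\infty}\|u_\alpha^n-u^\dagger\|=\infty.$$

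*Proof* Fix an orthonormal eigenbasis of $A^*A$. At stage $i$, choose an unused $k_0$ with $B=|u_{k_0}^\dagger|>0$, and $m\ge2$ with $B\sqrt m\ge i$. The matrix of (7) is $P^TDP$, where $D=\operatorname{diag}(M_1,\dots,M_{m-1},a,\varepsilon)$ and $P$ is invertible and independent of the weights.

For small $t>0$, choose unused eigenvectors whose eigenvalues satisfy $\mu_1\le t$ and $\mu_{l+1}\le t\mu_l$ for $1\le l\le m$. By Lemma A.1, the weights can be chosen so that $P^TDP$ has exactly these eigenvalues. The weights are then non-increasing in the order listed, $M_1=O(t)$, and $a/M_l=O(t)$ for all $l$. The implied constants depend only on $P$.

Define $\alpha_i$ by $\tau=4aB$, and let $b:=\tau/(3M_1)$. Then

$$\tau\sum_lM_l^{-1}=B\cdot O(t),\qquad\frac{m\phi(b)}{\tau b}=mc_p(3M_1)^{1-p}=O(t^{1-p}).$$

For small $t$, conditions (8) and (9) hold and $\alpha_i\le1/i$. Now choose unused $k_1,\dots,k_m$ at which $|u_k^\dagger|\le b/4$. In the span of the selected eigenvectors, choose an orthonormal basis $\psi_{k_0},\dots,\psi_{k_m}$ in which $A^*A$ has the matrix $P^TDP$.

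At each stage, also set aside one index and one eigenvector. The indices and eigenvectors that belong to no block then form two countably infinite sets, and we match them to complete the basis. Lemma 4.4 gives $\liminf_n\|u_{\alpha_i}^n-u^\dagger\|\ge i/(4\gamma)$. □

**Remark 5.2** Theorems 5.1 and 5.2 remain true if the parameter decreases to its final value $\alpha$ during finitely many initial steps. Lowering the parameter does not increase $W$, and all earlier thresholds are at least $\tau$. So Step 1 of Lemma 4.4 is unaffected, and the other steps apply once the final value is reached.

Warm starts can even destroy the recovery of finitely supported solutions, which Proposition 4.1 guarantees for a fixed starting vector.

**Theorem 5.3 (Divergence of warm starts)** *Let $0\ne u^\dagger\in c_{00}$, and let $\alpha_j\downarrow0$ with $\inf_j\alpha_{j+1}/\alpha_j>0$. Use the step-size $1$, and select the minimizer of smallest modulus in (3). There is a compact injective $K$ with $\|K\|=1$ for which the following holds. Put $\bar u^0:=0$. For each $j\ge1$, the iteration with parameter $\alpha_j$, started at $\bar u^{j-1}$, converges to a fixed point $\bar u^j$, and $\|\bar u^j\|\to\infty$.*

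*Proof* Let $\operatorname{supp}u^\dagger\subset\{1,\dots,N\}$ with $N\ge2$, and let $u_k^\dagger\ne0$. Write $x_i:=u_{N+i}$ for $i\ge1$. For $0<\eta\le1$ to be chosen, define $K$ by

$$\|Ku\|^2=\sum_{l\le N,\ l\ne k}u_l^2+\tfrac14\big(\eta\operatorname{sgn}(u_k^\dagger)u_k+x_1\big)^2+\sum_{i\ge2}4^{-i}(x_i-x_{i-1})^2.$$

This operator is compact with norm $1$. It is injective because $\ell^2$ contains no non-zero constant sequence. In each stage, the coordinates $l\le N$ with $l\ne k$ are constant after one step.

First freeze $u_k=0$. Put $x_0:=\eta|u_k^\dagger|$ and $F_i:=4^{-i}(x_{i-1}-x_i)$. The gradient step maps $x_i$ to $x_i+F_i-F_{i+1}$, a convex combination of $x_{i-1},x_i,x_{i+1}$. For non-negative inputs, the selected minimizer is non-decreasing in the input and non-increasing in $\alpha$. Thus all $x_i$ are non-decreasing throughout all stages and remain in $[0,x_0]$.

By (4), the penalty is bounded during each stage, and hence so is $\|x\|$. Each stage therefore converges in $\ell^2$. Its limit is a fixed point, since the scalar minimizer relation has a closed graph.

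At the limit of stage $j$, Lemma 3.1 gives $0\le F_i-F_{i+1}\le\tau_j$. As $F_i\to0$, we have $0\le F_i\le F_1\le x_0/4$. Moreover $F_1>0$, because $x$ is not constant. Let $m\ge0$ be the largest integer with $4^mF_1\le x_0/4$. Then

$$x_i\ge x_0-F_1\sum_{l=1}^i4^l\ge\frac{x_0}2\quad(i\le m),\qquad F_{m+3}\le4^{-m-3}x_0\le\frac{F_1}4.$$

Summing $F_i-F_{i+1}$ over $1\le i\le m+2$ and using Lemma 3.1(a) gives

$$\tfrac34F_1\le m\phi'(x_0/2)+2\tau_j\le2\tau_j\big(c_p\,m\,(\tau_j/x_0)^{1-p}+1\big).$$

If $F_1\ge\tau_j$, then $\tau_j/x_0\le4^{-m}$, and $m4^{-m(1-p)}$ is bounded. So in all cases $F_1\le C\tau_j$, with $C$ depending only on $p$. As $j\to\infty$, this forces $m\to\infty$ and $\|x\|\ge\sqrt m\,x_0/2\to\infty$.

It remains to check that the actual iteration keeps $u_k=0$. We have $|g_k|=\eta F_1$, and $F_1$ never increases. Hence $|g_k|\le\eta^2|u_k^\dagger|/4$ during the first stage, and $|g_k|\le\eta C\tau_j$ during stage $j+1$. Since $\inf_j\tau_{j+1}/\tau_j>0$, a sufficiently small $\eta$ keeps $|g_k|$ below the current threshold at every step. □

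For $0<p<1$, all the vectors $\bar u^j$ are quasi-global minimizers, by [5, Proposition 4.2].

## 6 Concluding Remarks

For injective operators and a finitely supported start, the recovery class of a thresholding method depends only on the sequences $\tau_j$ and $\nu_j$. Recovering any solution with infinite support for all such operators requires either a bias comparable to the threshold or a stop after $O(1/\tau_j)$ steps. For $\ell^p$ penalties with $p<1$, only early stopping is available. The regularization theorems for their global minimizers therefore do not carry over to the limits of iterative thresholding, even at the critical step-size.

The negative results concern constructed operators or bases. They do not assert failure for a particular pair such as the Radon transform and a wavelet basis. Theorem 5.2 shows that a positive result for such a pair must use the relation between the operator and the basis. We have not treated non-injective or non-linear operators. For finitely supported solutions, the noise condition in Proposition 4.1 is only shown to be sufficient.

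## A Appendix

The use of Brouwer's theorem for multiplicative inverse eigenvalue problems is classical; compare [18].

**Lemma A.1 (Prescribing well-separated eigenvalues)** *Let $P\in\mathbb R^{N\times N}$ satisfy $c_-\|u\|^2\le\|Pu\|^2\le c_+\|u\|^2$ with $c_->0$. Let $\mu_1,\dots,\mu_N>0$ satisfy $\mu_{l+1}\le(c_-/c_+)\mu_l$. Then there is a matrix $D=\operatorname{diag}(D_1,\dots,D_N)$ with $\mu_l/c_+\le D_l\le\mu_l/c_-$ such that $P^TDP$ has the eigenvalues $\mu_1,\dots,\mu_N$.*

*Proof* On the box $\prod_l[\mu_l/c_+,\mu_l/c_-]$ we have $D_1\ge\dots\ge D_N$. By the Courant–Fischer principle, the $l$-th largest eigenvalue $\lambda_l(D)$ of $P^TDP$ lies in $[c_-D_l,c_+D_l]$. So the continuous map $D\mapsto(\mu_lD_l/\lambda_l(D))_l$ sends the box into itself. At a fixed point, $\lambda_l(D)=\mu_l$ for all $l$. □
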